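# On the Size Complexity of the Second Progression through an Acyclic Action

Claude

*Autonomous unpublished manuscript*

## Abstract

Progression updates a knowledge base after an action. Claßen and Liu showed that, for a fixed acyclic action, one such update has linear size and can be kept within two-variable logic or within universal theories with constants. We show that these guarantees can fail as soon as the action is repeated. We give one fixed acyclic action and knowledge bases of size $O(n)$, lying in both fragments, whose progression through two executions is still finitely expressible in each fragment. Without auxiliary predicates, however, it has exponential size in first-order logic, doubly exponential size in two-variable logic, and triply exponential size as a universal theory, all as unconditional lower bounds. For the same action and universal knowledge bases with three variables, it is undecidable whether a finite second progression exists, and no computable function bounds its size when it does.

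## 1 Introduction

An agent that maintains a knowledge base (KB) by *progression* replaces it, after every action, by a description of the states that may now hold. In the Situation Calculus [Reiter, 2001], this description can require second-order logic [Lin and Reiter, 1997]. First-order (FO) logic suffices for local-effect and normal theories [Liu and Lakemeyer, 2009] and for acyclic ones [Liu and Claßen, 2024].

Claßen and Liu [2026] added two guarantees for these classes. The progression is small, and it can be expressed in the two-variable fragment $\mathrm{FO}^2$, or as a universal theory with constants (UTC), whenever the original theory can. Both guarantees concern a single action. The updated KB need not have the syntactic form required for another step [Liu and Claßen, 2025]. One might still hope that a better construction would give small progressions through short sequences, at least where finite ones exist.

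We rule this out for sequences of length two. After the preliminaries in Sec. 2, we construct in Sec. 3 one acyclic action $\alpha$ and theories $\mathcal D_n$ of size $O(n)$ that belong to both fragments. They differ only in a sentence about rigid predicates, whose number grows with $n$. The progression of $\mathcal D_n$ through $\alpha$ has size $O(n)$. Its progression through $\alpha,\alpha$ has a finite representation in each of the following languages, with these lower bounds.

| Language | Quantifiers needed | Proved in |
|---|---|---|
| FO | $2^n$ | Sec. 3 |
| $\mathrm{FO}^2$ | $2^{2^n}$ | Sec. 4 |
| UTC | $2^{2^{2^n}}$ | Sec. 5 |

In Sec. 6 we leave the intersection of the two fragments and show that no computable bound remains. For UTC this holds with the same action and a third variable in the KB. For $\mathrm{FO}^2$ it holds with a local-effect action followed by a normal one. Sec. 7 compares the results with earlier work, in particular the exponential lower bound of Arenas et al. [2018] for unrestricted universal action theories.

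## 2 Preliminaries

We use FO logic with equality over finite and infinite structures. Free variables in axioms are read universally. $\mathrm{FO}^2$ allows only the variables $x$ and $y$. A UTC consists of sentences $\forall\vec x\,\phi$, where $\phi$ has no quantifiers and no function symbols other than constants.

As in [Claßen and Liu, 2026], the *size* $|\phi|$ counts atoms, connectives and quantifiers, except leading universal ones, and a finite theory stands for its conjunction. Our predicates have at most two object arguments. A theory of size $s$ therefore has at most $2s$ non-vacuous quantifiers, including the leading ones. So lower bounds on quantifiers give lower bounds on size, up to a factor of two.

We need two classical results [Hodges, 1993]. If Duplicator wins the $k$-round Ehrenfeucht–Fraïssé game on two structures, they agree on all sentences of quantifier rank at most $k$. By the Łoś–Tarski theorem, a sentence preserved under substructures is equivalent to a universal sentence.

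### 2.1 Situation Calculus and Progression

A basic action theory (BAT) $\mathcal D$ contains a finite initial KB $\mathcal D_{S_0}$ and a set $\mathcal D_{ss}$ of successor state axioms (SSAs), one per fluent:
$$F(\vec x,do(a,s))\equiv\gamma_F^+(\vec x,a,s)\lor\bigl(F(\vec x,s)\land\neg\gamma_F^-(\vec x,a,s)\bigr).$$
The effect conditions $\gamma^+_F$ and $\gamma^-_F$ must exclude each other. Predicates that are not fluents are *rigid*. Our actions are constants and are always executable. We suppress situation arguments and give effect conditions already instantiated by the action.

A *state* is a structure for the rigid predicates and the fluents. The SSAs determine how an action transforms states. A *progression* of $\mathcal D$ through a sequence of actions is a theory, in the same vocabulary, whose models are exactly the states to which the sequence leads from models of $\mathcal D_{S_0}$. This is the semantic form of the usual second-order definition [Lin and Reiter, 1997; Vassos and Levesque, 2013], applied once per action. We call progressions through $\alpha$ and through $\alpha,\alpha$ *first* and *second progressions*.

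### 2.2 Acyclic Actions

An action $\alpha$ has *local effects* on a fluent if the SSA confines its effects to tuples of arguments of $\alpha$. For an action constant, this covers nullary fluents and fluents whose effect conditions are false. The remaining fluents are *non-local*. The action is *normal* if its effect conditions mention no non-local fluent.

The *dependency graph* has an edge from each non-local $F$ to every fluent in $\gamma_F^\pm$. A condition is in *good form* wrt $F'$ if it can be written
$$(\psi\lor F'(\vec t))\land(\psi'\lor\neg F'(\vec t))\land\psi'',$$
where $F'$ does not occur in $\psi,\psi',\psi''$, and $\vec t$ consists of free variables and ground terms. The action is *acyclic* if the graph has no cycle and each fluent has at most two non-local successors $F',F''$, with $\gamma^+_F$ in good form wrt $F'$ and $\gamma_F^-$ wrt $F''$.

The theory is a *BAT-AC* if, in addition, every initial sentence that mentions a non-local fluent $F$ has the form $\psi\supset F(\vec x)$ or $F(\vec x)\supset\psi$, with no non-local fluent in $\psi$.

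**Theorem 1** ([Claßen and Liu, 2026]). *A BAT-AC has an FO progression through $\alpha$ of size $O(2^{c+d}(|\mathcal D_{S_0}|+|\mathcal D_{ss}|))$, where $c$ counts the locally affected atoms and $d$ is the depth of the dependency graph. If the initial KB and the instantiated SSAs are in $\mathrm{FO}^2$, or in UTC, then there is a finite progression in the same fragment.*

## 3 Size Complexity of the Second Progression

### 3.1 The Action

Two executions of our action test a fixed list of clauses, record where they fail, and overwrite the fluents that were tested.

There are five unary *hidden* fluents $P,B,A,G_0,G_1$, rigid unary predicates $I,V,Z$, and rigid binary predicates $E_0,E_1,U,K_0,K_1,X$. We write $E$ for $E_0\lor E_1$ and $K$ for $K_0\lor K_1$. The clauses are the following, for $i\in\{0,1\}$:

$$
\begin{aligned}
&\text{(C1)} && P(x)\land B(x)\supset A(x)\\
&\text{(C2)} && A(x)\supset G_0(x)\lor G_1(x)\\
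&\text{(C3)} && E_i(x,y)\land G_i(x)\supset P(y)\\
&\text{(C4)} && U(x,y)\land G_i(x)\supset B(y)\\
&\text{(C5)} && K_i(x,y)\land B(x)\supset G_i(y)\\
&\text{(C6)} && K_i(x,y)\land B(x)\supset\neg G_{1-i}(y)\\
&\text{(C7)} && X(x,y)\land P(x)\supset\neg G_i(y).
\end{aligned}
$$

Intuitively, an object that has received a token ($P$) and a permit ($B$) must pass the token on in one of two directions ($G_0$ or $G_1$). The clauses are not axioms of the theory.

Write each clause $C$ as $\eta_C\supset\lambda_C\lor\mu_C$. The *guard* $\eta_C$ is its rigid atom, or true if it has none. We choose the literal $\lambda_C$, the remainder $\mu_C$, and a further literal $\mu'_C$ as follows.

| $C$ | $\lambda_C$ | $\mu_C$ | $\mu'_C$ |
|---|---|---|---|
| (C1) | $\neg P(x)$ | $A(x)\lor\neg B(x)$ | $A(x)$ |
| (C2) | $\neg A(x)$ | $G_0(x)\lor G_1(x)$ | $G_0(x)$ |
| (C3)–(C7) | the literal on $G_0$ or $G_1$ | the literal on $P$ or $B$ | $\mu_C$ |

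We add a nullary fluent $Q$ and, for each clause $C$, a *flag* fluent $F_C$ whose arguments are the variables of $C$. The action $\alpha$ has these effect conditions.

| Fluent | $\gamma^+$ | $\gamma^-$ |
|---|---|---|
| $Q$ | true | false |
| $P,\ B,\ G_1$ | $Q$ | false |
| $A$ | $Q\lor\neg B(x)$ | false |
| $G_0$ | $Q\lor G_1(x)$ | false |
| $F_C$ | $\neg Q\land\eta_C\land\neg\lambda_C$ | $Q\land\mu'_C$ |

For a universal sentence $\Theta$ over rigid predicates, let $\mathcal D[\Theta]$ have these SSAs. Its initial KB consists of $\Theta$, $\neg Q$, the sentences $F_C(\vec x)\supset\text{false}$, and
$$I(x)\supset P(x),\qquad V(x)\supset B(x),\qquad P(x)\supset\neg Z(x).\tag{1}$$

The only dependencies among non-local fluents lead from flags to hidden fluents, from $A$ to $B$, and from $G_0$ to $G_1$. Each effect condition contains at most one non-local literal and is in good form. Hence $\mathcal D[\Theta]$ is a BAT-AC.

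The SSAs are quantifier-free and use two variables, so Theorem 1 gives a finite first progression of $\mathcal D[\text{true}]$ in either fragment. As $\Theta$ is rigid, conjoining it yields a first progression of $\mathcal D[\Theta]$ of size $|\Theta|+O(1)$.

To describe the second progression, call a structure for the rigid predicates and the flags a *frame*. We identify it with the state in which $Q$ and all hidden fluents are true everywhere. A *fact* is an atom $H(u)$, where $H$ is hidden and $u$ is an element. An instance of a clause is *flagged* if its flag is true, and *live* if it is unflagged and its guard holds. A *solution* of a frame is a set of facts that satisfies (1) and violates exactly the flagged instances.

**Lemma 2.** *The models of a second progression of $\mathcal D[\Theta]$ are exactly the frames that satisfy $\Theta$ and have a solution.*

*Proof.* After one execution, $Q$ is true, $F_C$ has the initial value of $\eta_C\land\neg\lambda_C$, and $\mu'_C$ has the initial value of $\mu_C$. The second execution makes all hidden fluents true and leaves $F_C$ with the initial value of $\eta_C\land\neg\lambda_C\land\neg\mu_C$. So the initial states leading to a frame that satisfies $\Theta$ correspond to its solutions. ∎

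A *candidate* is a tuple of five $\mathrm{FO}^2$ formulas with free variable $x$, one for each hidden fluent, in the vocabulary of frames. It defines a set of facts in every frame. A set of candidates *covers* a class of frames if every frame in the class that has a solution has one defined by a candidate in the set.

**Lemma 3.** *If finitely many candidates cover the frames satisfying $\Theta$, then $\mathcal D[\Theta]$ has a finite second progression in UTC. If moreover $\Theta\in\mathrm{FO}^2$, it also has one in $\mathrm{FO}^2$.*

*Proof.* Being a solution is a two-variable condition. Substituting a candidate into it, with $x$ and $y$ interchanged where needed, gives an $\mathrm{FO}^2$ sentence. Take the disjunction of these sentences. Conjoin $\Theta$ and the statement that $Q$ and the hidden fluents are true everywhere. By Lemma 2, the result is a second progression. Solutions restrict to substructures, so the Łoś–Tarski theorem gives a universal equivalent. ∎

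We now give two classes of frames that have finite covers.

### 3.2 Plain Frames

A frame is *plain* if $V$ holds everywhere and $U,K,X$ are empty. Its *refuted* elements form the least set that contains $Z$ and every element having both a refuted $E_0$-successor and a refuted $E_1$-successor. Walks may repeat elements.

**Lemma 4.**

1. *For every $\ell$, one candidate covers the plain frames whose $E$-walks have at most $\ell$ elements.*
2. *A plain frame in which all flags are false has a solution iff no element of $I$ is refuted.*

*Proof.* Define the *excluded* facts inductively. Start with $P(u)$ for $u\in Z$ and with all facts that occur positively in flagged instances. Then exclude

- $G_i(u)$, if $P(v)$ is excluded and the corresponding instance of (C3) at $(u,v)$ is live;
- $A(u)$, if $G_0(u)$ and $G_1(u)$ are excluded and (C2) is live at $u$;
- $P(u)$, if $A(u)$ is excluded and (C1) is live at $u$.

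Let $\Gamma$ be the set of all other facts. It satisfies every live instance and the last axiom of (1).

Suppose $\sigma$ is a solution. It contains all $B$-facts, so by induction it contains no excluded fact. Thus $\sigma\subseteq\Gamma$, and $\Gamma$ satisfies the rest of (1). In a flagged instance, the guard holds, the negatively occurring facts are in $\sigma$, and the positively occurring ones are excluded. So $\Gamma$ violates it, and $\Gamma$ is a solution.

If walks have at most $\ell$ elements, the exclusion process ends after $3\ell$ rounds. The initial set and each round are definable in $\mathrm{FO}^2$. This proves Item 1.

If all flags are false, then no $B$-fact is excluded, and $P(u)$ is excluded iff $u$ is refuted. Hence $\Gamma$ is a solution iff no element of $I$ is refuted, which proves Item 2. ∎

### 3.3 Ruler Frames

Fix $n\ge1$ and let $\rho=2^{n+2}$. We use $n+2$ further rigid unary predicates as the binary digits of a *rank* $\mathrm{rk}(x)\in\{0,\dots,\rho-1\}$. Comparing digits from the most significant one downwards expresses $\mathrm{rk}(y)<\mathrm{rk}(x)$ by a quantifier-free formula of size $O(n)$.

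If ranks decrease along $E$, the token passes through at most $\rho$ elements. The next conditions allow exponentially more steps and still ensure a finite cover. A *ruler frame* satisfies
$$U(x,y)\supset \mathrm{rk}(y)<\mathrm{rk}(x),\qquad K(x,y)\supset\mathrm{rk}(y)=\mathrm{rk}(x),\tag{2}$$
$$x\ne y\land\mathrm{rk}(x)=\mathrm{rk}(y)\supset K(x,y)\lor K(y,x)\lor X(x,y).\tag{3}$$

We build solutions by alternating propagation with choices for (C2). Conditions (2) and (3) will force a choice of higher rank between any two choices of equal rank, like the marks on a ruler.

The *seeds* of a frame are the facts $P(u)$ for $u\in I$, the facts $B(u)$ for $u\in V$, and all facts that occur negatively in flagged instances. A *$G$-fact* is a fact about $G_0$ or $G_1$. For a set $\Delta$ of $G$-facts, let $\mathrm{cl}(\Delta)$ be the closure of $\Delta$ and the seeds under the live instances of (C1), (C3), (C4) and (C5). An element $u$ is *pending* in a set of facts if (C2) is live at $u$ and the set violates it.

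**Lemma 5.** *Let $\sigma$ be a solution, $\Delta\subseteq\sigma$ a set of $G$-facts, and $\Gamma=\mathrm{cl}(\Delta)$. Then $\Gamma\subseteq\sigma$, and:*

1. *If no element is pending in $\Gamma$, then $\Gamma$ is a solution.*
2. *If $u$ is pending in $\Gamma$, then $P(u),B(u)\in\Gamma$.*
3. *If $u$ is pending in $\Gamma$, then $X(v,u)$ implies $P(v)\notin\Gamma$, and $K(v,u)$ implies $B(v)\notin\Gamma$.*

*Proof.* A solution contains the seeds and satisfies the live instances, so $\Gamma\subseteq\sigma$.

For Item 1, any subset of $\sigma$ that contains the seeds satisfies (1), violates the flagged instances, and satisfies the live instances of (C6) and (C7). The remaining live instances hold in $\Gamma$ because it is closed and nothing is pending.

For Item 2, $A$ occurs negatively only in (C2), which is unflagged at $u$. So $A(u)$ is not a seed and must have been derived by (C1).

For Item 3, (C2) is live at $u$, so $\sigma$ contains some $G_j(u)$. This fact is not in $\Gamma$, and in particular it is not a seed. We exclude three cases.

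- Suppose $X(v,u)$ and $P(v)\in\Gamma$. Then $\sigma$ violates (C7) at $(v,u)$ for $i=j$. That instance is flagged, so $G_j(u)$ is a seed.
- Suppose $K_{1-j}(v,u)$ and $B(v)\in\Gamma$. The same argument applies with (C6) and $i=1-j$.
- Suppose $K_j(v,u)$ and $B(v)\in\Gamma$. Then $\sigma$ satisfies (C5) at $(v,u)$ for $i=j$. That instance is live, so $G_j(u)\in\Gamma$.

Each case is a contradiction. ∎

**Lemma 6.** *For each $n$, finitely many candidates cover the ruler frames.*

*Proof.* In $\mathrm{cl}(\Delta)$, every $B$-fact or $G$-fact is derived from a single seed or member of $\Delta$ by a chain that alternates between (C4) and (C5). By (2), the former lowers the rank and the latter preserves it. Such a chain has at most $2\rho$ steps. Allowing for (C3) and (C1), the closure is reached after $2\rho+2$ rounds. Thus an $\mathrm{FO}^2$ definition of $\Delta$ yields one of $\mathrm{cl}(\Delta)$.

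Fix a ruler frame with a solution $\sigma$. Put $\Delta_0=\emptyset$ and $\Gamma_t=\mathrm{cl}(\Delta_t)$. As long as $\Delta_t\subseteq\sigma$, condition (3) and Items 2 and 3 of Lemma 5 show that no two elements pending in $\Gamma_t$ have the same rank. If some element is pending, let $u_t$ be the one of greatest rank. Choose $j_t$ with $G_{j_t}(u_t)\in\sigma$, and set
$$\Delta_{t+1}=\Delta_t\cup\{G_{j_t}(u_t)\}.$$

We claim that if $s<t$ and $\mathrm{rk}(u_s)=\mathrm{rk}(u_t)$, then some $u_r$ with $s<r<t$ has greater rank. The two elements are distinct, since $u_s$ is no longer pending after step $s$. We have $P(u_s),B(u_s)\in\Gamma_s\subseteq\Gamma_t$. Item 3 at time $t$ therefore excludes $X(u_s,u_t)$ and $K(u_s,u_t)$, and (3) gives $K(u_t,u_s)$.

Now Item 3 at time $s$ gives $B(u_t)\notin\Gamma_s$, while Item 2 gives $B(u_t)\in\Gamma_t$. So a chain deriving $B(u_t)$ starts at some $G_{j_r}(u_r)$ with $s\le r<t$. It uses (C4) at least once. Hence $\mathrm{rk}(u_r)>\mathrm{rk}(u_t)$, which also shows $r\neq s$ and proves the claim.

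A sequence over $\rho$ ranks with this property has length at most $2^\rho-1$. Indeed, the top rank occurs at most once, and the parts before and after it are such sequences over $\rho-1$ ranks. So the process stops at some $t<2^\rho$, and $\Gamma_t$ is a solution by Item 1.

Finally, if a set of facts is definable in $\mathrm{FO}^2$, then so is the condition "$x$ is pending and no pending element has greater rank". By induction, $\Gamma_t$ is defined by a candidate that depends only on the bit string $j_0\cdots j_{t-1}$. There are finitely many such strings. ∎

### 3.4 The Theories $\mathcal D_n$

Call a frame *descending* if it is plain and satisfies $E(x,y)\supset\mathrm{rk}(y)<\mathrm{rk}(x)$. Descending frames and ruler frames are defined by sentences $\forall x\forall y\,\theta$ and $\forall x\forall y\,\theta'$, with $\theta,\theta'$ quantifier-free and of size $O(n)$. With a nullary rigid predicate $J$, let
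$$\mathcal D_n=\mathcal D\bigl[\forall x\forall y\,((J\land\theta)\lor(\neg J\land\theta'))\bigr].$$
The initial KB and the instantiated SSAs of $\mathcal D_n$ lie in both $\mathrm{FO}^2$ and UTC. Below, $J$ is true in the descending frames that we construct and false in the ruler frame.

**Theorem 7.** *$\mathcal D_n$ has a finite second progression in $\mathrm{FO}^2$ and one in UTC. Every finite FO second progression of $\mathcal D_n$ has quantifier rank at least $2^n$.*

*Proof.* Existence follows from Lemmas 3, 4 and 6.

For the lower bound we define rooted trees $Y_j$ and $N_j$. The trees $Y_0$ and $N_0$ are single elements, and only the first is in $Z$. In $Y_{j+1}$ and $N_{j+1}$, the root is joined by both $E_0$ and $E_1$ to three middle elements. Each middle element has one $E_0$-subtree and one $E_1$-subtree. The three pairs of subtrees are
$$Y_{j+1}:\ (Y_j,N_j),\ (N_j,Y_j),\ (Y_j,Y_j),$$
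$$N_{j+1}:\ (Y_j,N_j),\ (N_j,Y_j),\ (N_j,N_j).$$
The rank of an element is its height. By induction, the root of $Y_j$ is refuted and that of $N_j$ is not.

We show that Duplicator wins $j$ rounds on $Y_{j+1}$ and $N_{j+1}$ with the roots already matched. For $j=0$, the roots have the same atomic type. Let $j\geq1$. Both trees contain both $Y_j$ and $N_j$ as an $E_0$-subtree and as an $E_1$-subtree of a middle element. So a first move inside such a subtree can be copied in an isomorphic subtree attached by the same relation. A first move on the root or a middle element is answered in kind.

Duplicator extends this answer to a matching of the middle elements, which induces a matching of the six subtrees. For the remaining $j-1$ rounds she plays separately in each matched pair. She uses the isomorphism in the pair containing the first move. In the other pairs she uses an isomorphism or the induction hypothesis.

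Take $j=2^n$, let $I$ consist of the root, and regard $Y_j$ and $N_j$ as plain frames with all flags false. Their height is $2j<\rho$, so they are descending. By Lemmas 2 and 4, a second progression holds in $N_j$ and fails in $Y_j$. The two frames agree on sentences of quantifier rank $j-1$. ∎

## 4 The Two-Variable Fragment

With two variables the lower bound rises by one exponential. The reason is that a formula must examine the $E_0$-successors and the $E_1$-successors of an element with separate quantifiers, at every level.

**Theorem 8.** *Every finite second progression of $\mathcal D_n$ in $\mathrm{FO}^2$ has at least $2^{2^n}$ quantifiers.*

**The frames.** Let $h=2^n+1$. The descending frame $\mathfrak A$ has all flags false. Its elements are the triples $(j,\tau,e)$ with $0\le j\le h$, $\tau\in\{0,1,*\}$ and $e\in\mathbb Z_3$. Such an element has *level* and rank $j$, and *class* $(j,\tau)$. The edges are given by
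$$E_i\bigl((j,\tau,e),(j-1,\tau',e')\bigr)\iff e'=e+i\ \text{ and }\ (\tau,\tau')\ne(i,*).$$
Let $Z$ be the class $(0,*)$, and let $I$ be level $h$. Obtain $\mathfrak B$ by deleting the class $(h,*)$.

By induction on levels, the refuted elements are those with $\tau=*$. So a second progression fails in $\mathfrak A$ and holds in $\mathfrak B$.

We use three properties of $\mathfrak A$:

- Adding $1$ to every $e$ is an automorphism, so a formula with one free variable is constant on each class.
- All elements of a level $j\geq1$ have the same atomic type.
- For every element $u$, every class contains an element that is neither equal nor adjacent to $u$.

**Quantifier occurrences.** Fix an $\mathrm{FO}^2$ sentence $\phi$, written with existential quantifiers only. A *node* is an occurrence of a subformula that starts with a quantifier. It has at most one free variable. Unless stated otherwise, nodes are evaluated in $\mathfrak A$.

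Consider a node $\nu=\exists y\,\chi$, the case $\exists x$ being symmetric. Its *children* are the nodes in $\chi$ whose free variable is bound by this quantifier. Its *companions* are the nodes in $\chi$ whose free variable is still free in $\nu$. Then $\chi$ is a Boolean combination of atoms, sentences, children evaluated at $y$, and companions evaluated at $x$.

The child relation forms a forest, and a companion of a child of $\nu$ is again a child of $\nu$. Let $w(\nu)$ be the number of descendants of $\nu$ in this forest, including $\nu$ itself.

A node *splits* a level if it is not constant on it. It is *$j$-active* if it distinguishes two classes of one level $k\ge j$ that none of its companions distinguishes. If some child of a node distinguishes two classes of level $k$, then a syntactically innermost such child is $k$-active.

**Lemma 9.** *Let $k\ge1$, and let $\nu$ be a node none of whose children splits level $k+1$ (if that level exists). Consider two or three classes of level $k$ on which the companions of $\nu$ agree. On each such class $(k,\tau)$, the value of $\nu$ is*
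$$c\ \lor\ \mathrm{self}(\tau)\ \lor\ \mathrm{down}(\tau),\qquad\text{where}\quad \mathrm{down}(\tau)=\bigvee_{(i,\tau')\ne(\tau,*)}\delta(i,\tau').$$
*Here $c$ is constant, and $\mathrm{self}(\tau)$ depends only on the values of the children on $(k,\tau)$. The value $\delta(i,\tau')$ depends only on $i\in\{0,1\}$ and on the atomic type and the values of the children on $(k-1,\tau')$.*

*Proof.* Write $\nu=\exists y\,\chi$, and let $u$ lie in one of the given classes. The atoms in $x$ alone and the companions have the same values for all such $u$. Divide the possible witnesses $v$ into four kinds.

If $v$ is neither equal nor adjacent to $u$, then $\chi(u,v)$ depends only on the class of $v$, and every class is available. If $v$ is an $E_i$-predecessor of $u$, then $\chi(u,v)$ depends only on $i$, since neither atoms nor children split level $k+1$. Both values of $i$ are available if $k<h$, and neither is if $k=h$. These two kinds contribute the constant $c$.

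The witness $v=u$ contributes $\mathrm{self}(\tau)$, and the successors of $u$ contribute $\mathrm{down}(\tau)$. ∎

**Lemma 10.** *If $j\geq 1$ and $\nu$ is $j$-active, then $w(\nu)\ge2^{j-1}$.*

*Proof.* We use induction on $w(\nu)$, for all $j$ at once. The case $j=1$ is trivial, so let $j\ge2$. If a proper descendant of $\nu$ splits a level $k\ge j$, then some proper descendant is $j$-active, and the induction hypothesis applies. Assume therefore that no proper descendant splits such a level.

Apply Lemma 9 to two classes, of level $k\ge j$, that make $\nu$ active. They agree on $c$ and on self, so they differ on down. The terms $\delta(i,0)$ and $\delta(i,1)$ occur in every $\mathrm{down}(\tau)$. They are thus all false, while some $\delta(i,*)$ is true. Since $k-1\geq1$, only the children can account for this difference. Hence $k=j$, and $\nu$ has the following property.

> (†) For each $\tau\in\{0,1\}$, some child distinguishes $(j-1,*)$ from $(j-1,\tau)$.

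Let $\xi$ be a deepest descendant of $\nu$, possibly $\nu$ itself, that satisfies (†). For $\tau\in\{0,1\}$, let $\xi_\tau$ be an innermost child of $\xi$ that distinguishes $(j-1,*)$ from $(j-1,\tau)$. Both are $(j-1)$-active.

Suppose $\xi_0=\xi_1$. The companions of this node are constant on level $j-1$, and its children do not split level $j$. So Lemma 9 applies to it on all three classes of level $j-1$, and
$$\mathrm{down}(*)=\mathrm{down}(0)\lor\mathrm{down}(1).$$
The node is false either on $*$ or on both $0$ and $1$. In either case $c$ and all three values of down are false. The node therefore coincides with self on this level, so it satisfies (†). This contradicts the choice of $\xi$.

Thus $\xi_0$ and $\xi_1$ are distinct children of $\xi$ and have disjoint sets of descendants. By induction, $w(\nu)\ge w(\xi_0)+w(\xi_1)\ge2^{j-1}$. ∎

*Proof of Theorem 8.* Let $\phi$ be the conjunction of a second progression. Suppose no node of $\phi$ splits level $h$. We show by induction that every subformula has the same value in $\mathfrak A$ and $\mathfrak B$ under assignments in $\mathfrak B$.

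The only nontrivial case is a node that holds at $u\in\mathfrak B$ with a deleted witness $v=(h,*,e)$. If $E_i(v,u)$ holds, replace $v$ by $(h,1-i,e)$. Otherwise replace it by an element of class $(h,0)$ that is neither equal nor adjacent to $u$. All atoms and children keep their values, so the replacement is a witness in $\mathfrak B$.

Hence $\phi$ does not distinguish $\mathfrak A$ from $\mathfrak B$, a contradiction. So some node splits level $h$. An innermost such node is $h$-active, and Lemma 10 gives at least $2^{h-1}=2^{2^n}$ quantifiers. ∎

## 5 Universal Theories with Constants

Ruler frames supply the third exponential. We construct one in which the absence of a solution depends on every leaf of a binary tree of doubly exponential depth.

**Theorem 11.** *Every second progression of $\mathcal D_n$ in UTC, finite or infinite, contains a sentence with at least $2^{2^{2^n}}$ variables.*

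*Proof.* Let $D=2^{2^n}$. The elements of the frame $\mathfrak T$ are the binary strings of length at most $D$. The rank of $u$ is the exponent of $2$ in $|u|+1$, which is at most $2^n<\rho$. Between two distinct positive integers with the same exponent lies one with a greater exponent. So between two distinct comparable strings of equal rank lies a string of greater rank.

The *anchor* of $v$ is its longest proper prefix of greater rank, if there is one. All flags are false, and the rigid predicates are as follows.

- $I$ consists of the empty string, and $Z$ of the strings of length $D$.
- $E_i(u,v)$ holds iff $v=ui$.
- $U(u,v)$ holds iff $u$ is the anchor of $v$, and $V(v)$ holds iff $v$ has no anchor.
- $K_i(v,u)$ holds iff $\mathrm{rk}(u)=\mathrm{rk}(v)$ and $ui$ is a prefix of $v$.
- $X(u,v)$ holds iff neither string is a prefix of the other.

Conditions (2) and (3) hold, so $\mathfrak T$ is a ruler frame.

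*The frame has no solution.* Suppose a solution contains $P(v)$ and a $G$-fact for each proper prefix of $v$. By (1), this is the case for the empty string. The solution then contains $B(v)$, by (1) or (C4). By (C1) and (C2) it contains some $G_i(v)$. If $|v|<D$, then (C3) gives $P(vi)$, so $vi$ has the same property. We eventually obtain $P(z)$ for some $z\in Z$, contradicting (1).

*Deleting any $z\in Z$ leaves a frame with a solution.* On the remaining elements, let

- $P(v)$ and $A(v)$ hold iff $v$ is a prefix of $z$;
- $G_i(v)$ hold iff $vi$ is a prefix of $z$;
- $B(v)$ hold iff $v$ has no anchor or its anchor is a prefix of $z$.

Since $z$ has been deleted, (1) and (C1)–(C4) hold directly. Clause (C7) holds because prefixes of $z$ are comparable.

For (C5) and (C6), suppose $K_i(v,u)$ and $B(v)$. A string of greater rank lies strictly between $u$ and $v$. So $v$ has an anchor, and $ui$ is a prefix of it. By $B(v)$, the anchor is a prefix of $z$. Hence $G_i(u)$ holds and $G_{1-i}(u)$ does not, as required.

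By Lemma 2, some sentence of the progression fails in $\mathfrak T$. If it had fewer than $|Z|=2^D$ variables, a falsifying assignment would omit some $z\in Z$. The sentence would then also fail in $\mathfrak T$ without $z$, which is a model of the progression. ∎

We remark that Theorems 7 and 11 bound quantifier rank and the number of variables. They therefore also apply when repeated subformulas are shared.

## 6 Outside the Intersection of the Fragments

A *tile system* $\mathcal T$ is a finite set of tiles together with the pairs allowed as horizontal neighbours and as vertical neighbours. Whether $\mathcal T$ tiles the plane is undecidable [Berger, 1966]. By König's lemma, it does so iff it tiles every finite square.

Take a rigid binary predicate $T_t$ for each tile $t$. Let $\mathrm{Tile}_{\mathcal T}$ be the universal closure of the conjunction of
$$
\begin{aligned}
&\textstyle\bigvee_t T_t(x,y),\\
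&E(x,y)\land T_t(x,z)\supset\neg T_{t'}(y,z) &&\text{for horizontally forbidden }(t,t'),\\
&E(x,y)\land T_t(z,x)\supset\neg T_{t'}(z,y) &&\text{for vertically forbidden }(t,t').
\end{aligned}
$$

**Lemma 12.**

1. *If $\mathcal T$ does not tile the plane, there is a common bound on the lengths of the $E$-walks in all models of $\mathrm{Tile}_{\mathcal T}$.*
2. *If $\mathcal T$ tiles the square of side $\ell=2^{k+1}+1$, then $\mathrm{Tile}_{\mathcal T}$ has two models with $E_0=E_1$ that agree on sentences of quantifier rank $k$, exactly one of which has an $E$-walk from $I$ to $Z$.*

*Proof.* For Item 1, given a walk $u_1,\dots,u_\ell$, place at $(i,j)$ a tile $t$ with $T_t(u_i,u_j)$. This tiles the square of side $\ell$.

For Item 2, take the domain $\{1,\dots,\ell\}\times\{0,1\}$, with edges from $(i,b)$ to $(i+1,b)$. Let $T_t((i,b),(j,b'))$ hold iff the tiling has $t$ at $(i,j)$. Let $I=\{(1,0)\}$. Put $Z=\{(\ell,0)\}$ in one model and $Z=\{(\ell,1)\}$ in the other.

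With $k'$ rounds left, Duplicator maintains numbers $p<q$ such that $q-p\ge2^{k'+1}$ and no chosen element has first coordinate strictly between them. She matches $(i,b)$ with $(i,b)$ for $i\le p$, and with $(i,1-b)$ for $i\ge q$. Initially $p=1$ and $q=\ell$. If Spoiler plays between them, she moves the nearer of the two to that coordinate. At the end $q-p\ge2$, so the matching preserves all relations. ∎

**Theorem 13.** *Consider the theories $\mathcal D[\Theta]$, where $\Theta$ is a rigid universal sentence with three variables. It is undecidable whether $\mathcal D[\Theta]$ has a finite FO second progression. Moreover, no computable function of $|\Theta|$ bounds the size of a smallest one when it exists.*

*Proof.* Let $\Theta_{\mathcal T}$ say that the frame is plain and satisfies $\mathrm{Tile}_{\mathcal T}$. If $\mathcal T$ does not tile the plane, Lemmas 3, 4 and 12 give a finite second progression.

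Suppose $\mathcal T$ tiles the square of side $2^{k+1}+1$. Regard the two models of Lemma 12 as plain frames with all flags false. As $E_0=E_1$, an element is refuted iff it has a walk to $Z$. So exactly one of the frames has a solution, and every finite second progression has quantifier rank greater than $k$.

Hence a finite second progression exists iff $\mathcal T$ does not tile the plane, which proves undecidability. Suppose $f$ were a computable size bound, and put $k=2f(|\Theta_{\mathcal T}|)$. Then $\mathcal T$ would tile the plane iff it tiles the square of side $2^{k+1}+1$, and the latter is decidable. ∎

The same two frames, without the tile predicates, show that $\mathcal D[\text{true}]$ has no finite second progression. By Theorem 1, its first progression is therefore not equivalent to any finite KB of the form required for a BAT-AC.

For $\mathrm{FO}^2$ we obtain the corresponding result with two different actions, whose SSAs are part of the input.

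**Theorem 14.** *Consider BATs with an empty initial KB, a local-effect action $\beta_1$ and a normal action $\beta_2$, whose instantiated SSAs are in $\mathrm{FO}^2$. It is undecidable whether there is a finite FO progression through $\beta_1,\beta_2$. Moreover, no computable function of $|\mathcal D_{ss}|$ bounds the size of a smallest one when it exists.*

*Proof.* Use a nullary fluent $Q$ and unary fluents $P,M_1,M_2,M_3$. Write $\mathrm{Tile}_{\mathcal T}$ as $\forall x_1x_2x_3\,\vartheta$. Obtain $\vartheta^*$ by replacing each atom $R(x_i,x_j)$ with
$$\exists x\exists y\,(M_i(x)\land M_j(y)\land R(x,y)).$$
Let $\chi_1$ say that each $M_i$ is a singleton and $\vartheta^*$ is false. Let $\chi_2$ say that $P$ contains $I$, avoids $Z$, and is closed under $E$-successors. Both are in $\mathrm{FO}^2$.

The only effect of $\beta_1$ is to make $Q$ false if $\chi_1\lor\chi_2$ fails. The action $\beta_2$ empties the four unary fluents. A progression through $\beta_1,\beta_2$ thus says that these four are empty and that, if $Q$ and $\mathrm{Tile}_{\mathcal T}$ hold, no $E$-walk leads from $I$ to $Z$.

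If $\mathcal T$ does not tile the plane, this is expressible by an FO sentence, by Item 1 of Lemma 12. If $\mathcal T$ tiles the square of side $2^{k+1}+1$, it needs quantifier rank greater than $k$, by Item 2 with $Q$ true and the unary fluents empty. We conclude as for Theorem 13. ∎

## 7 Related Work and Discussion

We have shown that the bounds of Claßen and Liu [2026] do not extend to a second execution of a fixed acyclic action, even under the promise that a finite progression exists in the fragment. Liu and Claßen [2025] address the loss of syntactic form by introducing disjunctive normal and PANACK theories, for which FO progression can be iterated. Our results show that some further restriction is unavoidable for acyclic theories.

The closest earlier lower bounds are due to Arenas et al. [2018]. For unrestricted universal action theories, they show that a finite progression may fail to exist, that its existence is undecidable, and that it may require exponential size. Theorem 13 obtains undecidability, and excludes every computable size bound, for one fixed acyclic action applied twice. Theorems 7, 8 and 11 hold with only two variables.

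Several ingredients have precedents.

- Binary counters and large trees underlie the triply exponential bounds for uniform interpolants in description logics [Lutz and Wolter, 2011; Nikitina and Rudolph, 2014]. Those results bound the size of a description logic ontology. Theorem 11 bounds the number of elements that a single universal axiom must inspect, and it gets the additional exponential from Lemma 6. The bound on ruler sequences used there is folklore.
- Requiring a constraint between every two elements, as (3) does within each rank, is characteristic of matrix partition problems [Feder et al., 2007].
- Our game arguments adapt the familiar use of alternating trees [Chandra and Harel, 1982] and of a movable twist [Cai et al., 1992].
- Formula size lower bounds for finite-variable logics appear in [Grohe and Schweikardt, 2005]. Uezato and Nakamura [2026] prove an exponential bound on the quantifiers needed to translate three-variable formulas into $\mathrm{FO}^2$.
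- Sec. 6 follows the pattern of undecidability proofs for boundedness [Gaifman et al., 1993; Kolaitis and Otto, 1998]. Marking a defect by forgotten unary predicates, as in Theorem 14, is standard in work on conservative extensions [Jung et al., 2017].

All our bounds concern progression in the original vocabulary. If the initial hidden fluents are kept as auxiliary predicates, Lemma 2 gives a description of linear size in both fragments for $\mathcal D_n$, and projection remains decidable. For implementations, this suggests retaining some old predicates.

We have not shown that the three bounds for $\mathcal D_n$ are the worst possible for theories in both fragments. In particular, it would be interesting to know whether the ruler construction can be nested to give a non-elementary lower bound with two universal variables.

## References

- M. Arenas, J. Baier, J. Navarro, and S. Sardina. On the progression of situation calculus universal theories with constants. *KR*, 2018.
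- R. Berger. The undecidability of the domino problem. *Memoirs of the AMS* 66, 1966.
- J. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- A. Chandra and D. Harel. Structure and complexity of relational queries. *Journal of Computer and System Sciences* 25, 1982.
- J. Claßen and D. Liu. On the size complexity and decidability of first-order progression. *IJCAI*, 2026. Extended version: arXiv:2605.12691.
- T. Feder, P. Hell, and W. Xie. Matrix partitions with finitely many obstructions. *Electronic Journal of Combinatorics* 14, R58, 2007.
- H. Gaifman, H. Mairson, Y. Sagiv, and M. Vardi. Undecidable optimization problems for database logic programs. *Journal of the ACM* 40, 1993.
- M. Grohe and N. Schweikardt. The succinctness of first-order logic on linear orders. *Logical Methods in Computer Science* 1, 2005.
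- W. Hodges. *Model Theory*. Cambridge University Press, 1993.
- J. C. Jung, C. Lutz, M. Martel, T. Schneider, and F. Wolter. Conservative extensions in guarded and two-variable fragments. *ICALP*, 2017.
- P. Kolaitis and M. Otto. On the boundedness problem for two-variable first-order logic. *LICS*, 1998.
- F. Lin and R. Reiter. How to progress a database. *Artificial Intelligence* 92, 1997.
- D. Liu and J. Claßen. First-order progression beyond local-effect and normal actions. *IJCAI*, 2024.
- D. Liu and J. Claßen. On action theories with iterable first-order progression. *AAAI*, 2025.
- Y. Liu and G. Lakemeyer. On first-order definability and computability of progression for local-effect actions and beyond. *IJCAI*, 2009.
- C. Lutz and F. Wolter. Foundations for uniform interpolation and forgetting in expressive description logics. *IJCAI*, 2011.
- N. Nikitina and S. Rudolph. (Non-)succinctness of uniform interpolants of general terminologies in the description logic EL. *Artificial Intelligence* 215, 2014.
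- R. Reiter. *Knowledge in Action*. MIT Press, 2001.
- Y. Uezato and Y. Nakamura. An exponential succinctness gap between three-variable logic and the calculus of relations. arXiv:2609.26778, 2026.
- S. Vassos and H. Levesque. How to progress a database III. *Artificial Intelligence* 195, 2013.
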